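\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\x}{{\bm x}}
\newcommand{\xb}{\bar{\bm x}}
\newcommand{\X}{{\bm X}}
\newcommand{\bG}{{\bm G}}
\newcommand{\bH}{{\bm H}}
\newcommand{\bg}{{\bm g}}
\newcommand{\be}{{\bm e}}
\newcommand{\bn}{{\bm n}}
\newcommand{\one}{{\bm 1}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\tn}[1]{{|\!|\!|#1|\!|\!|}}

\title{\LARGE\bf A Short Proof of the Convergence of FedPBC over
Nonuniform and Time-Varying Communications}
\author{Claude}
\date{Autonomous unpublished manuscript}

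\begin{document}
\maketitle

\begin{abstract}
In federated learning (FL), the links between a parameter server (PS) and its
$m$ clients may fail with probabilities that are unknown, unequal, and
changing. Xiang, Ioannidis, Yeh, Joe-Wong, and Su showed that {\em Federated
Postponed Broadcast} (FedPBC) nevertheless converges to a stationary point of
a non-convex global objective.

We give a short, self-contained proof of their theorem. We compare every local
gradient with the gradient of the {\em same sample at the averaged model}, and
we measure the difference in one root-mean-square norm over the whole run.
Local drift and consensus error are then handled together by a single linear
inequality, in which neither gradient noise nor data heterogeneity appears.
The resulting bound is sharper than the original one. In particular, it gives
the rate $O(1/\sqrt{mT})$ after $T$ rounds, which is a linear speedup in $m$.
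\end{abstract}

\section{INTRODUCTION}
Federated learning (FL) trains a model on data that stay with the clients,
while a parameter server (PS) aggregates their updates \cite{mcmahan}. If some
links are active more often than others, {\em Federated Average} (FedAvg)
favors the well-connected clients and solves the wrong problem. Xiang et
al.~\cite{source} remove this bias by moving the broadcast to the end of the
round, so that the active clients in effect gossip with each other. Their main
theorem gives the resulting algorithm, FedPBC, an $O(1/\sqrt T)$ rate on
smooth non-convex objectives. This paper simplifies its proof.

The proof in \cite{source} rests on five lemmas. The spectral gap is bounded
through conductance and Cheeger's inequality, and the local steps through an
induction. Following \cite{matcha}, the consensus error is unrolled into
products of random matrices and split into three sums, two of which need
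estimates of cross terms between rounds. Noise and heterogeneity are carried
through both this calculation and the descent lemma. The extended version
\cite{extended} has a tidier statement and the same architecture. The later
works \cite{fedawe,fedswe} obtain linear speedup for different algorithms,
which draw a new sample at every local step.

For decentralized SGD in general, Koloskova et al.~\cite{koloskova} derive a
recursion for the squared consensus error and solve it jointly with a descent
inequality. They too use a new sample at every step. FedPBC reuses one sample
for a whole round, so its local gradients after the first are in general
biased, and that route would need a separate estimate of the local drift. The
proof below has no separate drift estimate, no matrix products, no recursion
to solve, and no Lyapunov weights to tune.

Its ingredients have precedents. Viewing a distributed method as perturbed SGD
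is the approach of \cite{mania,stich}, and our descent step is the usual one
for biased SGD \cite{ajalloeian}. Closing a loop of inequalities between norms
of entire sequences is the small-gain idea, used for gradient tracking in
\cite{nedic}; see also \cite{xu}. The mean-square contraction of random gossip
is from \cite{boyd}, and a Poincar\'e inequality is applied to averaging over
random sets in \cite{benezit}. What we add is a choice of reference gradient
and norm under which the loop for FedPBC closes at once. No result from these
works is used without proof.

\vskip 0.6\baselineskip
\noindent{\bf Contributions.}
\begin{itemize}
\item We replace the local-perturbation, matrix-product, and consensus lemmas
of \cite{source} by one linear inequality (Lemma~\ref{lem:pert}). We replace
the conductance argument by a variance identity, which also gives a larger
spectral gap (Lemma~\ref{lem:erg}).
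\item We prove Theorem~\ref{thm:main}, which implies the main theorem of
\cite{source} with its displayed constants (Corollary~\ref{cor:source}). It
also yields linear speedup in the number of clients. Linear speedup was
considered unlikely in \cite{source} and was left open in \cite{extended}.
\item The theorem in \cite{source} concerns sufficiently large $T$, and its
printed threshold omits a factor that its proof uses. We show by example that
the printed threshold alone does not suffice (Section~\ref{sec:case}).
Corollary~\ref{cor:source} covers the whole range obtained by restoring the
factor.
\end{itemize}

\section{Problem Formulation}
We work in the model of \cite{source}. There are $m\ge2$ clients, and the goal
is to minimize over $\x\in\mathbb R^d$ the function
\[
F(\x)=\frac1m\sum_{i=1}^mF_i(\x),\qquad
F_i(\x)=\E_{\xi\sim\mathcal D_i}[\ell_i(\x;\xi)].
\]
The losses $\ell_i$ need not be convex. In round $t$, client $i$ draws a
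sample $\xi_i^t\sim\mathcal D_i$, and its link is active with an unknown
probability $p_i^t\ge c$, where $c\in(0,1)$. We write $\calA^t$ for the set of
clients with active links. As in the proofs of \cite{source}, the samples and
the link states are all independent.

\section{Algorithm: FedPBC}
FedPBC takes a learning rate $\eta>0$, a number $s\ge1$ of local steps, and a
common starting point $\x_i^0=\x^0$. Round $t=0,\dots,T-1$ has two phases.
\begin{enumerate}
\item Every client sets $\x_i^{(t,0)}=\x_i^t$ and, for $0\le k<s$, computes
\[
\x_i^{(t,k+1)}=\x_i^{(t,k)}-\eta\nabla\ell_i(\x_i^{(t,k)};\xi_i^t).
\]
\item The PS returns the mean of the active models to the active clients:
\[
\x_i^{t+1}=
\begin{cases}
\frac1{|\calA^t|}\sum_{j\in\calA^t}\x_j^{(t,s)},& i\in\calA^t,\\[2pt]
\x_i^{(t,s)},& i\notin\calA^t.
\end{cases}
\]
\end{enumerate}

\vskip 0.6\baselineskip
\noindent{\bf Implicit gossiping.}
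Let $\X_k^t$ and $\bG_k^t$ be the $d\times m$ matrices whose $i$-th columns
are $\x_i^{(t,k)}$ and $\nabla\ell_i(\x_i^{(t,k)};\xi_i^t)$. The two phases
read
\begin{equation}\label{eq:alg}
\X_{k+1}^t=\X_k^t-\eta\bG_k^t,\qquad \X_0^{t+1}=\X_s^tW^{(t)}.
\end{equation}
Here $W^{(t)}$ is the orthogonal projection on $\mathbb R^m$ that averages the
coordinates in $\calA^t$ and fixes the others. With
$\J=\frac1m\one\one^\top$, we have $W^{(t)}\J=\J W^{(t)}=\J$. The mixing
parameter of \cite{source} is
\[
\rho\triangleq\sup_t\lambda_2\big(\E[(W^{(t)})^2]\big),
\]
where $\lambda_2$ is the second largest eigenvalue.

\begin{lemma}[Ergodicity]\label{lem:erg}
For every $t$ and every fixed $B\in\mathbb R^{d\times m}$,
\[
\E\|B(W^{(t)}-\J)\|_F^2\le\rho\|B\|_F^2 .
\]
Moreover, $\rho\le1-c^2$.
\end{lemma}

All proofs are given in the Appendix.

\section{Convergence Results}
\subsection{Assumptions}
We use the four assumptions of \cite{source}. Each is required for all
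$\x,\bm y\in\mathbb R^d$, all clients $i$, and all samples $\xi$, wherever
these appear.

\begin{assumption}[Smoothness]\label{as:smooth}
\[
\|\nabla\ell_i(\x;\xi)-\nabla\ell_i(\bm y;\xi)\|\le L\|\x-\bm y\|.
\]
\end{assumption}
\begin{assumption}[Bounded Variance]\label{as:var}
\[
\E_{\xi\sim\mathcal D_i}\|\nabla\ell_i(\x;\xi)-\nabla F_i(\x)\|^2\le\sigma^2.
\]
\end{assumption}
\begin{assumption}\label{as:lower}
$F(\x)\ge F^*$ for a constant $F^*\in\mathbb R$.
\end{assumption}
\begin{assumption}[Bounded Heterogeneity]\label{as:het}
\[
\frac1m\sum_{i=1}^m\|\nabla F_i(\x)-\nabla F(\x)\|^2
\le\beta^2\|\nabla F(\x)\|^2+\zeta^2 .
\]
\end{assumption}

By Assumption~\ref{as:smooth}, the first-order Taylor remainder of
$\ell_i(\cdot;\xi)$ is at most $\frac L2\|\bm y-\x\|^2$ in absolute value.
Taking expectations shows that $\E\nabla\ell_i(\x;\xi)=\nabla F_i(\x)$ at
every fixed $\x$, so unbiasedness need not be assumed separately. It also
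gives
\begin{equation}\label{eq:smooth}
F(\bm y)\le F(\x)+\langle\nabla F(\x),\bm y-\x\rangle
+\tfrac L2\|\bm y-\x\|^2 .
\end{equation}

\subsection{Results}
Let $\xb^t=\frac1m\sum_i\x_i^t$ and $\Delta=F(\x^0)-F^*$. The quantity to be
bounded is
\[
Q\triangleq\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\xb^t)\|^2 .
\]
We abbreviate
\[
\gamma=\eta s,\qquad r=\frac{\sqrt\rho}{1-\sqrt\rho},\qquad
\epsilon=\eta L(rs+s-1),
\]
and note that $\epsilon\le\gamma L(1+r)=\gamma L/(1-\sqrt\rho)$.

The proof rests on two definitions. First, for a sequence
$\bm Y=(\bm Y^t)_{0\le t<T}$ of random $d\times m$ matrices, let
\[
\tn{\bm Y}\triangleq
\Big(\frac1{mT}\sum_{t=0}^{T-1}\E\|\bm Y^t\|_F^2\Big)^{1/2}.
\]
This is an $L^2$ norm, so it obeys the triangle inequality. Second, evaluate
the samples of round $t$ at the averaged model:
\[
\bH^t\triangleq
\big[\nabla\ell_1(\xb^t;\xi_1^t),\dots,\nabla\ell_m(\xb^t;\xi_m^t)\big].
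\]
These are the gradients that centralized mini-batch SGD would use at $\xb^t$.
The deviation of FedPBC from that method is the single number
\[
\delta\triangleq\max_{0\le k<s}\tn{\bG_k-\bH}.
\]

\begin{lemma}[Bounded Perturbation]\label{lem:pert}
Under Assumptions \ref{as:smooth} and \ref{as:var}, for every $\eta>0$,
\[
\delta\le\epsilon\,\big(\tn{\bH}+\delta\big).
\]
\end{lemma}

\begin{remark}
Lemma~\ref{lem:pert} accounts for both the local steps and the link failures.
Since $\bG_k^t$ and $\bH^t$ share their samples, smoothness compares them
pathwise, and the reuse of samples costs nothing. Since the norm sums over
rounds, the disagreement entering a round and the disagreement leaving it are
measured by the same number, and nothing has to be unrolled.
Assumption~\ref{as:var} serves only to make the norms finite.
\end{remark}

\begin{lemma}[Descent Lemma]\label{lem:descent}
Under Assumptions \ref{as:smooth}--\ref{as:lower}, if $\gamma L\le\frac12$,
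then
\[
Q\le\frac{2\Delta}{\gamma T}+\frac{2\gamma L\sigma^2}{m}+\delta^2 .
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:smooth}--\ref{as:het} hold. If
\begin{equation}\label{eq:step}
\gamma L\le\tfrac12\qquad\text{and}\qquad
\epsilon\sqrt{1+\beta^2}\le\tfrac13,
\end{equation}
then, for all $s\ge1$ and $T\ge1$, FedPBC satisfies
\begin{equation}\label{eq:main}
Q\le\frac{3\Delta}{\gamma T}
+\underbrace{\frac{3\gamma L\sigma^2}{m}}_{\text{gradient noise}}
+\underbrace{3\epsilon^2(\sigma^2+\zeta^2)}_{\text{drift and link failures}}.
\end{equation}
\end{theorem}

We now put this in the form of \cite[Theorem 1]{source}. That statement
divides by a constant $\kappa$ which is $0$ when $s=1$, so we compare for
$s\ge2$; Theorem~\ref{thm:main} itself has no such restriction. The constants
there are
\begin{align*}
\kappa&=\frac{(1+\eta L)^s-1-s\eta L}{\binom s2(\eta L)^2}\ge1,\\
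\fC&=\kappa^2L^2+2L\big(1+\kappa^2L^2/4\big),\\
\Lambda&=(1+\beta^2)\Big[24\fC\Big(1+\frac{144s^2r^2}{\kappa^2}\Big)
+\frac{1152Ls^2r^2}{\kappa}\Big],
\end{align*}
and the printed learning-rate condition is
\begin{equation}\label{eq:printed}
\eta\le\min\Big\{\frac1\Lambda,\frac1{2s},\frac{\sqrt2}{\kappa sL},
\frac1{\rho s^3},\frac1{6\sqrt2\,rLs^2}\Big\}.
\end{equation}
The proof there uses $\eta\le1/(s\Lambda)$ in place of $\eta\le1/\Lambda$; see
Section~\ref{sec:case}.

\begin{corollary}[Main theorem of \cite{source}]\label{cor:source}
Let Assumptions \ref{as:smooth}--\ref{as:het} hold, let $s\ge2$, and let
$\eta=c_0\sqrt{m/(sT)}$ for a constant $c_0>0$. Take $T$ large enough that
\eqref{eq:printed} holds and that
\begin{equation}\label{eq:large}
\eta\le\frac1{s\Lambda}\quad\text{or}\quad
T\ge16c_0^2\,msL^2(1+\beta^2).
\end{equation}
Then, with $\gamma=c_0\sqrt{ms/T}$,
\begin{align}
Q\le{}&\frac{8\Delta}{\gamma T}
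+\Big[\frac{16L}{m}+8\kappa^2L^2\Big(1+\frac L2\Big)\Big]\gamma\sigma^2
\notag\\
&+24\Big[\fC+\frac{24L^2}{(1-\sqrt\rho)^2}\Big]\gamma\zeta^2
+\frac{1728\,\fC L^2}{(1-\sqrt\rho)^2}\gamma^2\zeta^2\notag\\
&+144r^2\Big(L^2+\frac{3\sqrt2L\fC}{\kappa}\Big)\gamma^2\sigma^2 .
\label{eq:source}
\end{align}
\end{corollary}

\begin{remark}
Theorem~\ref{thm:main} has some further consequences.
\begin{enumerate}
\item {\bf On the structure of the bound.} The first two terms of
\eqref{eq:main} are those of mini-batch SGD with batch size $m$ and learning
rate $\gamma$. Heterogeneity enters at order $\gamma^2$, whereas it enters
\eqref{eq:source} at order $\gamma$.
\item {\bf On the lower bound $c$.} Lemma~\ref{lem:erg} gives
$1-\sqrt\rho\ge c^2/2$, and hence $\epsilon\le2\gamma L/c^2$. The gap proved
in \cite{source} is $1-\rho\ge c^4[1-(1-c)^m]^2/8$.
\item {\bf On linear speedup.} Take $\gamma=\sqrt{m/T}$. Condition
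\eqref{eq:step} holds once $T\ge9mL^2(1+\beta^2)/(1-\sqrt\rho)^2$, and then
\[
Q\le\frac{3(\Delta+L\sigma^2)}{\sqrt{mT}}
+\frac{3mL^2(\sigma^2+\zeta^2)}{(1-\sqrt\rho)^2\,T}.
\]
The leading term does not depend on the link probabilities. We claim no
speedup in $s$; FedPBC draws $mT$ samples whatever $s$ is.
\item {\bf On the extended version.} The hypotheses of
\cite[Theorem 1]{extended} imply
$\gamma L/(1-\sqrt\rho)\le1/[108(1+\beta^2)]$. Then \eqref{eq:step} holds and
$3\epsilon^2\le\epsilon$, so
\[
Q\le\frac{3\Delta}{\gamma T}
+\gamma L\Big(3+\frac1{1-\sqrt\rho}\Big)(\sigma^2+\zeta^2).
\]
This implies the bound stated there as well.
\end{enumerate}
\end{remark}

\section{A Case Study on the Learning-Rate Condition}\label{sec:case}
Condition \eqref{eq:large} only specifies how large $T$ must be, and it asks
no more than the original proof does. Indeed, step (b) in the proof of
\cite[Theorem 1]{source} is the inequality
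$\frac14-\frac18\eta s\Lambda\ge\frac18$, which is equivalent to
$\eta\le1/(s\Lambda)$. The following example shows that no proof can rely on
\eqref{eq:printed} alone.

\begin{proposition}\label{prop:example}
Let $m=2$, $d=1$, $x^0=1$, and $p_i^t=1$, with the deterministic losses
$\ell_1(x)=0.5x^2$ and $\ell_2(x)=-0.45x^2$. Let $T=8s$ and
$\eta=\sqrt{m/(sT)}$. For all sufficiently large $s$, Assumptions
\ref{as:smooth}--\ref{as:het} and condition \eqref{eq:printed} hold and the
right side of \eqref{eq:source} equals $1/(20s)$, but $Q\ge1/400$.
\end{proposition}

Under \eqref{eq:printed} alone, therefore, \eqref{eq:source} fails even after
multiplication by a constant independent of $s$.

\begin{thebibliography}{99}
\bibitem{mcmahan}
B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas,
``Communication-efficient learning of deep networks from decentralized data,''
in \emph{AISTATS}, 2017.

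\bibitem{source}
M.~Xiang, S.~Ioannidis, E.~Yeh, C.~Joe-Wong, and L.~Su, ``Towards bias
correction of FedAvg over nonuniform and time-varying communications,'' in
\emph{IEEE CDC}, 2023. We refer to the full version, arXiv:2306.00280.

\bibitem{matcha}
J.~Wang, A.~K. Sahu, G.~Joshi, and S.~Kar, ``MATCHA: A matching-based link
scheduling strategy to speed up distributed optimization,'' \emph{IEEE Trans.
Signal Process.}, vol.~70, 2022.

\bibitem{extended}
M.~Xiang, S.~Ioannidis, E.~Yeh, C.~Joe-Wong, and L.~Su, ``Empowering federated
learning with implicit gossiping: Mitigating connection unreliability amidst
unknown and arbitrary dynamics,'' arXiv:2404.10091, 2024.

\bibitem{fedawe}
M.~Xiang, S.~Ioannidis, E.~Yeh, C.~Joe-Wong, and L.~Su, ``Efficient federated
learning against heterogeneous and non-stationary client unavailability,'' in
\emph{NeurIPS}, 2024. arXiv:2409.17446.

\bibitem{fedswe}
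M.~Xiang, S.~Ioannidis, E.~Yeh, C.~Joe-Wong, and L.~Su, ``Resilience beyond
stationary client unavailability: Unlocking efficient and unbiased federated
learning,'' arXiv:2609.04763, 2026.

\bibitem{koloskova}
A.~Koloskova, N.~Loizou, S.~Boreiri, M.~Jaggi, and S.~U. Stich, ``A unified
theory of decentralized SGD with changing topology and local updates,'' in
\emph{ICML}, 2020. arXiv:2003.10422.

\bibitem{mania}
H.~Mania, X.~Pan, D.~Papailiopoulos, B.~Recht, K.~Ramchandran, and M.~I.
Jordan, ``Perturbed iterate analysis for asynchronous stochastic
optimization,'' \emph{SIAM J. Optim.}, vol.~27, no.~4, 2017.

\bibitem{stich}
S.~U. Stich, ``Local SGD converges fast and communicates little,'' in
\emph{ICLR}, 2019.

\bibitem{ajalloeian}
A.~Ajalloeian and S.~U. Stich, ``On the convergence of SGD with biased
gradients,'' arXiv:2008.00051, 2020.

\bibitem{nedic}
A.~Nedi\'c, A.~Olshevsky, and W.~Shi, ``Achieving geometric convergence for
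distributed optimization over time-varying graphs,'' \emph{SIAM J. Optim.},
vol.~27, no.~4, 2017.

\bibitem{xu}
J.~Xu, S.~Zhu, Y.~C. Soh, and L.~Xie, ``Convergence of asynchronous
distributed gradient methods over stochastic networks,'' \emph{IEEE Trans.
Autom. Control}, vol.~63, no.~2, 2018.

\bibitem{boyd}
S.~Boyd, A.~Ghosh, B.~Prabhakar, and D.~Shah, ``Randomized gossip
algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~6, 2006.

\bibitem{benezit}
F.~B\'en\'ezit, A.~G. Dimakis, P.~Thiran, and M.~Vetterli, ``Order-optimal
consensus through randomized path averaging,'' arXiv:0802.2587, 2008.
\end{thebibliography}

\onecolumn
\appendix[Proofs and auxiliary results]

By Assumptions \ref{as:smooth} and \ref{as:var}, we have
$\|\nabla\ell_i(\x;\xi)\|\le\|\nabla\ell_i(\x^0;\xi)\|+L\|\x-\x^0\|$, where
the first term on the right is square integrable. Hence every iterate and
every gradient is square integrable, and all quantities below are finite.

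\begin{proof}[\bf Proof of Lemma \ref{lem:erg}]
Fix $t$ and omit it from the notation. Let $M=\E[W^2]=\E[W]$. Since
$0\preceq M\preceq\I$ and $M\one=\one$, the largest eigenvalue of
$\E[(W-\J)(W-\J)^\top]=M-\J$ is $\lambda_2(M)\le\rho$. Applying this to each
row of $B$ gives the first claim.

For the second, let $v\perp\one$. The form $v^\top(\I-W)v$ is the sum of the
squared deviations of $(v_i)_{i\in\calA}$ from their mean. It equals
$|\calA|^{-1}\sum_{i<j;\,i,j\in\calA}(v_i-v_j)^2$, read as $0$ if
$\calA=\emptyset$. Now $|\calA|\le m$, and each pair lies in $\calA$ with
probability at least $c^2$. Therefore
\[
v^\top(\I-M)v\ge\frac{c^2}{m}\sum_{1\le i<j\le m}(v_i-v_j)^2=c^2\|v\|^2 ,
\]
and so $\lambda_2(M)\le1-c^2$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:pert}]
Put $u=\tn{\bH}+\delta$ and $D_k=\tn{\X_k-\xb\one^\top}$. Since
$\tn{\bG_k}\le u$ for $k<s$, the triangle inequality and \eqref{eq:alg} give
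\begin{equation}\label{eq:grow}
D_k\le D_0+k\eta u,\qquad 0\le k\le s .
\end{equation}
By \eqref{eq:alg} and $\one^\top(W^{(t)}-\J)=0$,
\[
\X_0^{t+1}-\xb^{t+1}\one^\top=\X_s^tW^{(t)}(\I-\J)
=\big(\X_s^t-\xb^t\one^\top\big)\big(W^{(t)}-\J\big).
\]
The two factors on the right are independent, so Lemma~\ref{lem:erg} yields
\[
\E\|\X_0^{t+1}-\xb^{t+1}\one^\top\|_F^2
\le\rho\,\E\|\X_s^t-\xb^t\one^\top\|_F^2 .
\]
Sum over $0\le t\le T-2$. As $\X_0^0=\xb^0\one^\top$, we obtain
$D_0\le\sqrt\rho\,D_s\le\sqrt\rho\,(D_0+s\eta u)$, that is,
$D_0\le rs\eta u$. By Assumption~\ref{as:smooth} and \eqref{eq:grow},
\[
\delta\le L\max_{0\le k<s}D_k\le L\,(rs+s-1)\,\eta u=\epsilon u .\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:descent}]
Gossip preserves the average, so
$\xb^{t+1}=\xb^t-\gamma(\bg^t+\be^t+\bn^t)$, where
\[
\bg^t=\nabla F(\xb^t),\qquad
\be^t=\frac1{ms}\sum_{k=0}^{s-1}(\bG_k^t-\bH^t)\one,\qquad
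\bn^t=\frac1m\bH^t\one-\bg^t .
\]
Given $\xb^t$, the vector $\bn^t$ is the mean of $m$ independent centered
vectors of variance at most $\sigma^2$. Thus $\E\langle\bg^t,\bn^t\rangle=0$
and $\E\|\bn^t\|^2\le\sigma^2/m$. From \eqref{eq:smooth}, the inequality
$\|a+b\|^2\le2\|a\|^2+2\|b\|^2$, and $\gamma L\le\frac12$, we get
\begin{align*}
\E\big[F(\xb^{t+1})-F(\xb^t)\big]
&\le-\gamma\,\E\langle\bg^t,\bg^t+\be^t\rangle
+\frac\gamma2\,\E\|\bg^t+\be^t\|^2+\frac{\gamma^2L\sigma^2}{m}\\
&=-\frac\gamma2\,\E\|\bg^t\|^2+\frac\gamma2\,\E\|\be^t\|^2
+\frac{\gamma^2L\sigma^2}{m}.
\end{align*}
Sum over $t<T$ and divide by $\gamma T/2$. The left side telescopes to at
least $-2\Delta/(\gamma T)$. By Jensen's inequality,
$\frac1T\sum_t\E\|\be^t\|^2\le\frac1s\sum_k\tn{\bG_k-\bH}^2\le\delta^2$, and
the claim follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Split the second moment of $\bH^t$ into variance and squared mean, first over
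the samples and then over the clients. Assumptions \ref{as:var} and
\ref{as:het} give $\tn{\bH}^2\le\sigma^2+\zeta^2+(1+\beta^2)Q$. Since
$\epsilon\le\frac13$, Lemma~\ref{lem:pert} gives
$\delta\le\frac32\epsilon\tn{\bH}$. Hence, by \eqref{eq:step},
\[
\delta^2\le\tfrac94\epsilon^2(\sigma^2+\zeta^2)+\tfrac14Q .
\]
Insert this in Lemma~\ref{lem:descent}, subtract $Q/4$ from both sides, and
multiply by $4/3$.
\end{proof}

The convergence proof is now complete. The two remaining proofs concern only
the comparison with the statement in \cite{source}.

\begin{proof}[\bf Proof of Corollary \ref{cor:source}]
Since $\fC\ge2L$, we have $\Lambda\ge48L(1+\beta^2)$. Either alternative in
\eqref{eq:large} therefore gives $\gamma L\sqrt{1+\beta^2}\le\frac14$. The
first and third entries of \eqref{eq:printed} give
\[
(\gamma Lr)^2(1+\beta^2)
=\frac{\eta(1+\beta^2)Ls^2r^2}{\kappa}\cdot\eta\kappa L
\le\frac1{1152}\cdot\frac{\sqrt2}{s}\le\frac1{144}.
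\]
So $\epsilon\sqrt{1+\beta^2}\le\frac14+\frac1{12}=\frac13$, and
Theorem~\ref{thm:main} applies. The first two terms of \eqref{eq:main} are at
most $8\Delta/(\gamma T)$ and $16L\gamma\sigma^2/m$. For the last term,
$\gamma\le\frac12$ and $\kappa\ge1$ give
\[
3\epsilon^2\sigma^2\le6\gamma^2L^2(1+r^2)\sigma^2
\le3\kappa^2L^2\gamma\sigma^2+6r^2L^2\gamma^2\sigma^2,
\qquad
3\epsilon^2\zeta^2\le\frac{3L^2}{2(1-\sqrt\rho)^2}\,\gamma\zeta^2 .
\]
Each term on the right is at most the matching term of \eqref{eq:source}.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:example}]
Here $F(x)=x^2/40$, and the assumptions hold with $L=1$, $\beta=19$, and
$\sigma=\zeta=F^*=0$. Also $\rho=r=0$, $\eta=1/(2s)$, and $\gamma=\frac12$.
The right side of \eqref{eq:source} is thus $8\Delta/(\gamma T)=1/(20s)$. By
the binomial theorem, $\kappa\le\sum_{j\ge0}(s\eta)^j=2$. Hence $\fC\le8$ and
$\Lambda\le362\cdot24\cdot8$, so \eqref{eq:printed} holds for large $s$.

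Both clients are active in every round, so $\bar x^t=q_s^{\,t}$, where
\[
q_s=\frac12\Big[\Big(1-\frac{0.5}{s}\Big)^s+\Big(1+\frac{0.45}{s}\Big)^s\Big]
\longrightarrow\frac{e^{-0.5}+e^{0.45}}2>1.08
\qquad\text{as }s\to\infty .
\]
For large $s$ we therefore have $F'(\bar x^t)\ge1/20$ for all $t$, and
$Q\ge1/400$.
\end{proof}

\end{document}
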